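\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\rest}{\mathrm{rest}}

\title{First-Order Efficiency for Probabilistic Value Estimation\\ without Learning the Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo estimators of Shapley values and other probabilistic values reduce their variance by fitting a surrogate to the utility. Their accuracy is therefore limited by what can be learned within the evaluation budget. We show that this limit can be exceeded by an exponential margin. We construct the \emph{Lazy Adaptive Stratified Estimator (LASE)}, which is unbiased and runs in polynomial time. For every bounded $n$-player game and every budget $m\ge n$, its mean squared error (MSE) matches, to first order and with leading constant one, that of an oracle that is given the best size-based sampling law and the best random forest of depth $o\{(n/\log^2n)^{1/3}\}$. The forest may have any number of trees, each with far more leaves than there are evaluations. At a polynomial budget, LASE also matches the best surrogate that is an arbitrary function of $k=o(n)$ unknown players, and for the Shapley value no estimator can do so when $k$ is proportional to $n$. The construction uses sampling that is both adaptive and bundled, and both features are needed: at polynomial budgets, nonadaptive designs and adaptive single-coalition designs already fail at superlogarithmic depth.
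\end{abstract}

\section{Introduction}

Many questions about a trained model ask how credit for an outcome should be divided. The candidates for credit may be the features behind a prediction~\cite{LL17} or the records in a training set~\cite{Jia19,KZ22}. In either case there are $n$ players, and a utility $u(S)$ records what a coalition $S\subseteq[n]$ achieves on its own. The Shapley value~\cite{Sh53} and the other semivalues~\cite{DNW81} credit player $i$ with
\begin{equation}\label{eq:value}
\phi_i(u)=\sum_{S\subseteq[n]\setminus\{i\}}\alpha_{|S|}\{u(S\cup\{i\})-u(S)\},
\qquad
\alpha_s=\int_0^1p^s(1-p)^{n-1-s}\,\mu(dp),
\end{equation}
where the probability law $\mu$ specifies the value. One evaluation of $u$ may require retraining a model, so the vector $\phi(u)$ must be estimated from $m\ll2^n$ evaluations.

Weighted averages of sampled utilities achieve MSE of order $n/m$~\cite{LY24}. The most accurate estimators improve on this by fitting an approximation to $u$, which may be additive~\cite{LL17,MW25}, polynomial~\cite{Poly,Odd}, a Gaussian process~\cite{EIG}, or a tree ensemble~\cite{WLM25}. Liu, Lee, Zhang and Tang~\cite{EASE} showed that many estimators have first-order MSE $V(u;q,h)/m$, where $q$ is the sampling law, $h$ is an explicit or implicit surrogate, and $V$ is a weighted variance of the residual $u-h$. Their estimator EASE learns $q$ and $h$ so as to minimize $V$. They identify two directions for extending the theory: bundled sampling, in which coalitions are drawn in dependent groups, and sequentially adaptive sampling.

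The criterion $V$ rewards rich surrogate classes, but a surrogate has to be fitted before it can be subtracted. A decision tree of depth $d$ has up to $2^d$ unrelated leaf values, and $m$ evaluations visit at most $m$ of them. Fitting general trees therefore stops at depth about $\log m$. We ask whether this is a limit on estimating $\phi(u)$ or only a limit on fitting.

We show that it is only a limit on fitting. The reason is that the target has $n$ coordinates. One importance-weighted evaluation has second moment of order $n$, whereas the exact contribution of a subcube of coalitions has second moment of order one. We may therefore divide the coalition space into exponentially many subcubes and visit only a large multiple of $m/n$ of them. This leaves $o(n)$ evaluations for constructing each visited subcube. We prove that this is enough to find a subcube on which no tree ensemble of polynomial depth is correlated with the residual. Stratifying on such subcubes does as well as subtracting the best ensemble, although that ensemble is never estimated.

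The resulting estimator attains the oracle value $\inf_{q,h}V(u;q,h)$, up to $o(n)$, over ensembles of depth almost $n^{1/3}$ at every budget $m\ge n$ (Theorem~\ref{thm:forest}). The utility is only assumed to be bounded. For arbitrary functions of $k$ unknown players we find the exact threshold, $k=o(n)$ (Theorems~\ref{thm:junta} and~\ref{thm:lower}). We also show that neither of the two extensions suggested in~\cite{EASE} is enough by itself. Nonadaptive bundles of any shape, and adaptive draws from diffuse laws, both fail once the depth exceeds a large multiple of $\log m$ (Theorem~\ref{thm:lower}).

Some variance reduction without fitting was already known. Complement pairs cancel the even part of the utility, at the price of halving the number of independent draws~\cite{Poly,Odd}. Games of interaction order $t$ admit exact formulas using about $n^{\lceil t/2\rceil}$ evaluations~\cite{HW23}; see~\cite{UM26} for lower bounds. These results rely on parity or on a small interaction order. For independently sampled data, Robins and Ritov~\cite{RR97} and Mou, Wainwright and Bartlett~\cite{MWB22} showed that efficiency is lost when the regression class is too rich for the sample size. The closest work in technique is that of Blanc, Lange and Tan~\cite{BLT1,BLT2}, who compute single paths of a decision tree without building the tree. Remark~\ref{rmk:compare} gives a detailed comparison.

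\section{Problem Setup for First-Order Efficiency}\label{sec:setup}

We take $\mu$ to be a beta law with both parameters at least one, or a point mass in $(0,1)$. This covers the Shapley value, for which $\mu$ is uniform, the usual Beta Shapley values, and the weighted Banzhaf values. The letters $c,C$ denote positive constants that depend only on $\mu$ and may change from line to line. We write $x\in\{0,1\}^n$ for the indicator vector of $S$, and $s=|S|$. The \emph{reference law} $P$ draws $p\sim\mu$ and then includes each player independently with probability $p$.

Utilities satisfy $\|u\|_\infty\le1$. An estimator with budget $m$ is any randomized algorithm that evaluates $u$ at no more than $m$ coalitions. Its risk is $\MSE(u)=\E\|\hat\phi-\phi(u)\|_2^2$.

\textbf{The oracle criterion.}
Write $\phi(u)=\sum_S\rho(S)u(S)$, where $\rho_i(S)=\alpha_{s-1}$ for $i\in S$ and $\rho_i(S)=-\alpha_s$ for $i\notin S$. Given a law $q$ and a surrogate $h$, the augmented inverse-probability-weighted estimator adds $\phi(h)$ to the average of $\rho(S)\{u(S)-h(S)\}/q(S)$ over $m$ independent draws from $q$. Its MSE is $V(u;q,h)/m$, where
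\[
V(u;q,h)=\sum_{i=1}^n\Var_q\!\left[\frac{\rho_i(S)}{q(S)}\{u(S)-h(S)\}\right].
\]
As in the implementation of EASE, the coordinates share one surrogate, and $q$ ranges over the class $\cQ$ of positive laws that depend only on coalition size. For a surrogate class $\cH$, set
\[
V^*(u;\cH)=\inf_{q\in\cQ,\ h\in\cH}V(u;q,h).
\]
Since $\sum_S\|\rho(S)\|_2\le C\sqrt n$, the choice $q\propto\|\rho\|_2$ gives $V(u;q,h)\le Cn\|u-h\|_\infty^2$. The natural scale of the criterion is thus $n$.

\begin{definition}[First-order efficiency]
A sequence of estimators with budgets $m_n$ is \emph{first-order efficient} relative to classes $\cH_n$ if $m_n\MSE(u)\le V^*(u;\cH_n)+o(n)$ uniformly over $\|u\|_\infty\le1$.
\end{definition}

\textbf{Surrogate classes.}
A decision tree reads membership indicators $x_i$ one at a time, each choice depending on earlier answers, and outputs a number in $[-1,1]$. Its \emph{average depth} is the expected number of indicators it reads under $P$.

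\begin{definition}[Tree ensembles and juntas]
The class $\cF_\Lambda$ consists of the functions $h:2^{[n]}\to[-1,1]$ that can be written as a finite sum $h=\sum_lw_lh_l$, where $h_l$ is a decision tree of average depth $d_l$ and $\sum_l|w_l|d_l\le\Lambda$. The class $\cJ_k$ of $k$-\emph{juntas} consists of the functions $h:2^{[n]}\to[-1,1]$ that depend on at most $k$ players.
\end{definition}

\begin{remark}[Scope of the Ensemble Class]
Neither the number of trees nor the number of leaves is restricted. Every average of trees of depth at most $\Lambda$ lies in $\cF_\Lambda$, and $\cJ_k\subseteq\cF_k$. Bounded boosted ensembles are covered through their weights. Under the Shapley reference law, a tree that scans the players in a fixed order until it has found $K$ members has average depth at most $\int_0^1\min(n,K/p)\,dp\le K(1+\log n)$. Hence $K$-nearest-neighbor utilities~\cite{Jia19} are covered as well.
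\end{remark}

\section{Efficiency beyond Learnable Surrogates}\label{sec:results}

Throughout the upper bounds, the accuracy parameter $\epsilon$ is smaller than a constant depending only on $\mu$, and $n\ge\epsilon^{-72}$. We have not optimized the powers of $\epsilon$.

\subsection{Oracle Inequalities}

Our main result concerns tree ensembles and holds from a linear budget onward.

\begin{theorem}[Oracle inequality for tree ensembles]\label{thm:forest}
Let $m\ge n$ and $\Lambda\le\epsilon^5(n/\log^2n)^{1/3}$. There is an unbiased estimator with budget $m$, running in time polynomial in $n$ and $m$, such that for every $u$ with $\|u\|_\infty\le1$,
\[
\MSE(u)\le\frac{V^*(u;\cF_\Lambda)+C\epsilon n}{m}.
\]
\end{theorem}

When all coalitions share the same relevant players, one pilot can serve all subcubes. The surrogate may then depend on a constant fraction of the players.

\begin{theorem}[Oracle inequality for juntas]\label{thm:junta}
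Let $m\ge n^5$ and $k\le\epsilon^{12}n$. There is an unbiased estimator with budget $m$, running in time polynomial in $n$ and $m$, such that for every $u$ with $\|u\|_\infty\le1$,
\[
\MSE(u)\le\frac{V^*(u;\cJ_k)+C\epsilon n}{m}.
\]
\end{theorem}

\subsection{Lower Bounds}

We consider two families of designs. In both, the estimate may be any function of the data.

A design is \emph{nonadaptive} if its coalitions are chosen without looking at utility values. They may depend on each other arbitrarily. This family contains complement pairs, edge pairs, permutation paths, orthogonal arrays, and the sampling schemes of~\cite{LY24,MW25,WLM25,Poly,Odd}.

For $\kappa\ge1$, a design is $\kappa$-\emph{diffuse} if each step draws one coalition from a law $q_t$ with $q_t(S)\le\kappa/\binom n{|S|}$ and evaluates it, possibly together with its complement. The law $q_t$ may depend on the whole past. EASE is $1$-diffuse. A rule that selects one of $\kappa$ fresh draws from a size-based law is $\kappa$-diffuse.

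\begin{theorem}[Lower bounds for the Shapley value]\label{thm:lower}
Let $\mu$ be uniform.
\begin{enumerate}
\item[(a)] Let $0<\delta\le1/4$, $k\le n/2$, $m\ge n/\delta^2$, and $\delta^2k\ge C\log(\kappa m)$. For every estimator with budget $m$ whose design is nonadaptive or $\kappa$-diffuse, there is a utility with $\|u\|_\infty\le1$ such that
\[
V^*(u;\cJ_k)\le C\delta^2n
\qquad\text{and}\qquad
m\MSE(u)\ge cn .
\]
\item[(b)] Let $2\le k\le n$ and $k\le m\le e^{k/C}$. For every estimator with budget $m$, there is a utility $u\in\cJ_k$ with $m\MSE(u)\ge ck$.
\end{enumerate}
\end{theorem}

Letting $\epsilon$ tend to zero slowly in Theorems~\ref{thm:forest} and~\ref{thm:junta}, and taking $\delta$ to be a small constant in Theorem~\ref{thm:lower}, gives the following thresholds.

\begin{corollary}[Thresholds at polynomial budgets]
Consider the Shapley value and budgets $m=\lceil n^a\rceil$ with $a>1$ fixed.
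\begin{enumerate}
\item[(i)] First-order efficiency relative to $\cF_\Lambda$ is attainable if $\Lambda=o\{(n/\log^2n)^{1/3}\}$.
\item[(ii)] If $\Lambda/\log n\to\infty$, it is not attainable with a nonadaptive design, or with a $\kappa$-diffuse design for $\kappa$ polynomial in $n$.
\item[(iii)] For $a\ge5$, first-order efficiency relative to $\cJ_k$ is attainable if and only if $k=o(n)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Combination with a Fitted Surrogate]
Suppose a pilot produces a surrogate $\hat h$ with values in $[-1,1]$ and tractable $\phi(\hat h)$. Applying Theorem~\ref{thm:forest} to $(u-\hat h)/2$ gives an unbiased estimator of $\phi(u)$ with $m\MSE(u)\le V(u;q,\hat h+2h)+C\epsilon n$, conditionally on the pilot, for all $q\in\cQ$ and $h\in\cF_\Lambda$. The gain from fitting is kept, and any ensemble remaining in the residual is removed as well.
\end{remark}

\section{Lazy Adaptive Stratified Estimation}\label{sec:lase}

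This section describes the estimator for a generic way of choosing strata and bounds its risk. Section~\ref{sec:strata} supplies the choices that prove Theorems~\ref{thm:forest} and~\ref{thm:junta}.

\textbf{Representation of the target.}
Let $\Pi=I-\one\one^\top/n$, and call a size \emph{central} if $\min(s,n-s)\ge\epsilon^2n$. For central sizes define
\[
a_s=\frac{\alpha_{s-1}+\alpha_s}{P(S)},
\qquad
b_s=a_s\frac{\sqrt{s(n-s)}}{n},
\]
and set $a_s=b_s=0$ otherwise. With $\rho^{\rest}(S)=\rho(S)-P(S)a_s\Pi x$, we have
\begin{equation}\label{eq:rep}
\phi(u)=\Pi\,\E_P[a_su(S)(x-p\one)]+\sum_S\rho^{\rest}(S)u(S).
\end{equation}
The second term has small total weight. We estimate it by ordinary importance sampling, using $\lceil\epsilon m\rceil$ independent draws from the law proportional to $\|\rho^{\rest}\|_2$. Call this estimate $\hat\phi^{\rest}$.

\textbf{Strata.}
A \emph{stratum} $\cC$ consists of a number $p$, a set of \emph{frozen} players, and fixed memberships for those players. The other players are \emph{free}. The law $P_\cC$ keeps the frozen memberships and includes each free player independently with probability $p$. The vector $z_\cC(S)$ has coordinate $x_i-p$ at free players and zero at frozen players.

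\begin{definition}[Growth procedure]
A \emph{growth procedure} draws $p\sim\mu$ and starts from the stratum $\cC_0$ with no frozen players. In round $t=1,\dots,T$, it chooses a set $B_t$ of free players and an integer $K_t\ge1$, possibly after evaluating $u$. It then freezes $B_t$ at fresh independent Bernoulli$(p)$ memberships, which gives $\cC_t$. The procedure is \emph{admissible} if, on every run, it evaluates $u$ at most $C\epsilon^6n$ times and
\[
\sum_tK_t\le C\epsilon^6n,
\qquad
\sum_t|B_t|/K_t\le1 .
\]
\end{definition}

Memberships are drawn only after $B_t$ has been chosen. By induction, every $\cC_t$ is therefore \emph{representative}: drawing $\cC_t$ and then $S\sim P_{\cC_t}$ gives $(p,S)\sim P$.

To \emph{calibrate} a stratum $\cC$, evaluate $M=\lceil\epsilon^{-8}\sqrt n\rceil$ fresh draws from $P_\cC$. For each $s$, let $\hat u_s$ and $\hat v_s$ be the averages of $u$ and $u^2$ over the draws of size $s$, with empty averages set to zero. Put $\hat\sigma_s=(\hat v_s-\hat u_s^2+\epsilon^2)^{1/2}$.

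\textbf{Stage 1: Sampling the strata.}
Run an admissible growth procedure $J=\lceil m/(\epsilon^5n)\rceil$ times independently. Let $\cC^j$ be the final stratum of run $j$, and write $z_j=z_{\cC^j}$. For each round $t$ of that run, evaluate $K_t$ fresh draws from $P_{\cC_{t-1}}$ and average $a_su(S)(x_i-p)$ over them for every $i\in B_t$. Collect these averages in a vector $\hat\theta_j$, which is zero at the players that remain free. Finally, calibrate $\cC^j$ to obtain $\hat u_{j,s}$ and $\hat\sigma_{j,s}$, and set
\[
\hat N_j=\E_{\cC^j}[b_s\hat\sigma_{j,s}],
\qquad
\hat N=\frac1J\sum_{j=1}^J\hat N_j .
\]

\textbf{Stage 2: Estimation within the strata.}
Let $m_1$ be $m$ minus the worst-case cost of Stage~1 and of $\hat\phi^{\rest}$. Draw $m_1$ independent pairs $(j,S)$ with probabilities $P_{\cC^j}(S)\,b_s\hat\sigma_{j,s}/(J\hat N)$. The \emph{Lazy Adaptive Stratified Estimator} is
\begin{equation}\label{eq:lase}
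\hat\phi=\hat\phi^{\rest}
+\frac{\Pi}{J}\sum_{j=1}^J\Bigl\{\hat\theta_j+\E_{\cC^j}[a_s\hat u_{j,s}z_j]\Bigr\}
+\frac{\hat N\,\Pi}{m_1}\sum_{\text{drawn }(j,S)}\frac{a_s\{u(S)-\hat u_{j,s}\}}{b_s\hat\sigma_{j,s}}\,z_j(S).
\end{equation}
The last term is omitted if $\hat N=0$. Given its size, a coalition is uniform over the free players. All expectations and draws above therefore reduce to computations over $n+1$ sizes and take polynomial time.

In survey terms, \eqref{eq:lase} uses two-stage cluster sampling~\cite{SSW92} with Neyman allocation~\cite{Ne34}. The coalitions drawn from one stratum form a bundle. The risk is governed by
\[
N(\cC)=\E_\cC[b_s\sigma_s],
\qquad\text{where }\sigma_s^2=\Var_\cC(u\mid s).
\]

\begin{proposition}[Risk of LASE]\label{prop:risk}
Let $m\ge n$. For every admissible growth procedure, the estimator~\eqref{eq:lase} is unbiased, has budget $m$, and satisfies
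\[
m\MSE(u)\le n\{\E N(\cC_T)\}^2+C\epsilon n .
\]
\end{proposition}

The number of possible strata does not appear in this bound. By comparison, the remainder bound for H\'ajek-type estimators in~\cite{EASE} grows with the number of cells and is small only if every cell is likely to be sampled.

\section{Choosing the Strata}\label{sec:strata}

\subsection{Residual Correlation as a Design Criterion}

It remains to make $\E N(\cC_T)$ as small as the oracle allows. Let $F=2\epsilon^{-1}\max_sb_s$. For a calibrated stratum and a surrogate $h$, define
\[
f(S)=\frac{b_s\{u(S)-\hat u_s\}}{F\hat\sigma_s},
\qquad
N_h=\E_P\Bigl[b_s\,\E_P\{(u-h)^2\mid s\}^{1/2}\Bigr].
\]
The \emph{standardized residual} $f$ satisfies $|f|\le1$, and each of its values costs one utility evaluation.

\begin{lemma}[Comparison with the oracle]\label{lem:cert}
Let $\|h\|_\infty\le1$.
\begin{enumerate}
\item[(a)] For every $q\in\cQ$, we have $(n-2)N_h^2\le V(u;q,h)$.
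\item[(b)] Along every growth procedure, $\E N(\cC_t)$ is nonincreasing in $t$.
\item[(c)] If $\cC$ is representative and $f$ comes from a fresh calibration of $\cC$, then
\[
\E N(\cC)\le N_h+F\,\E\Cov_\cC(f,h)+C\epsilon .
\]
\end{enumerate}
\end{lemma}

A surrogate can thus outperform the strata only by being correlated with $f$. The following two rules turn any such correlation into a chance of freezing a player that the surrogate reads. Neither rule refers to $h$.

\subsection{A Growth Rule for Tree Ensembles}

Let $D=\lfloor\epsilon^2(n/\log^2n)^{1/3}\rfloor$. A \emph{perturbation} $Y'$ of a coalition $Y$ is obtained by selecting each free player independently with probability $1/D$ and redrawing the selected memberships from Bernoulli$(p)$. Put $\eta_i=Y_i'-p$ for selected players and $\eta_i=0$ otherwise. Given a stratum $\cC$ and a threshold $\lambda\in[1/D,1]$, one round proceeds as follows.

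\begin{enumerate}
\item Calibrate $\cC$ to obtain $f$, and draw one coalition $Y\sim P_\cC$.
\item Draw $K=\lceil64D^2\lambda^{-1}\log n\rceil$ independent perturbations of $Y$. For each free player $i$, let $\hat G_i$ be the average of $Df(Y')\eta_i$.
\item Let $B$ consist of the $\lfloor D/\lambda^2\rfloor$ free players with the largest $|\hat G_i|$, or of all free players if there are fewer. Output $(B,K)$.
\end{enumerate}

The threshold is random: $\lambda$ is the larger of $1/D$ and a uniform variable on $[0,1]$. Small thresholds are expensive but rare, and each player is selected with probability at least about its local influence on $f$.

For the analysis, fix $h=\sum_lw_lh_l$ and define
\[
r_i(\cC)=\sum_l|w_l|\,P_\cC(h_l\text{ reads }i),
\qquad
R(\cC)=\sum_{i\text{ free}}r_i(\cC).
\]

\begin{lemma}[Progress in one round]\label{lem:round}
Fix $\cC$ and $f$. Averaging over $\lambda$, $Y$ and the perturbations,
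\[
\Cov_\cC(f,h)\le2\,\E\sum_{i\in B}r_i(\cC)+\frac{6R(\cC)}{D}.
\]
\end{lemma}

Freezing $B$ lowers the expectation of $R$ by exactly $\sum_{i\in B}r_i$, and initially $\E R\le\Lambda$. The correlation must therefore be small on average over $D\gg\Lambda$ rounds. The growth procedure for Theorem~\ref{thm:forest} runs $T=D$ rounds. It draws independent thresholds $\lambda_1,\dots,\lambda_D$ in advance, and redraws the whole sequence until
\begin{equation}\label{eq:cap}
\sum_{t=1}^D\lambda_t^{-1}\le8D\log n .
\end{equation}

\subsection{A Growth Rule for Juntas}

For $A\subseteq[n]$, let $\cC(A)$ be the random stratum obtained by drawing $p\sim\mu$ and freezing $A$. Given this stratum and a calibration, define
\[
\nu_i=\E_\cC\Bigl[\{\E_\cC(f\mid x_1,\dots,x_i)-\E_\cC(f\mid x_1,\dots,x_{i-1})\}^2\Bigr],
\qquad
\bar\nu_i(A)=\E\nu_i .
\]
The vector $\bar\nu(A)$ is nonnegative, vanishes on $A$, and has sum at most one. To estimate it, draw $X,X'$ independently from $P_\cC$, and let $X^{[i]}$ agree with $X$ on the first $i$ players and with $X'$ on the others. Then $f(X)\{f(X^{[i]})-f(X^{[i-1]})\}$ has mean $\nu_i$.

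The pilot starts from $A=\emptyset$ and takes $L=\lceil\epsilon^6n\rceil$ steps. In each step, it averages these estimates over $\lceil\epsilon^{-12}n^2\rceil$ independent calibrated copies of $\cC(A)$. It replaces the result by a nearest subprobability vector in $\ell_1$, and adds at most one player to $A$ according to that vector. After the pilot, the growth procedure for Theorem~\ref{thm:junta} has a single round, with $B_1=A$ and $K_1=L$.

\begin{remark}[Comparison with Existing Query Algorithms]\label{rmk:compare}
The idea of following one path of an implicit tree, guided by the influences of a smoothed function, is due to Blanc, Lange and Tan~\cite{BLT1,BLT2}. Their analysis, like ours, uses the hybrid argument of O'Donnell, Saks, Schramm and Servedio~\cite{OSSS}. The algorithm of~\cite{BLT1} approximates a Boolean function within a constant factor of the best tree, and its stated parameters give a cost per path of the ninth power of the depth. First-order efficiency requires leading constant one, which Lemma~\ref{lem:cert} supplies. We reach a cubic cost through random thresholds and by measuring progress with the comparator's remaining depth. This way of measuring progress resembles the classical bound on tree depth by certificate size~\cite{BI87}. The junta rule is related to the reduction of Iyer, Tal and Whitmeyer~\cite{ITW21}, which samples coordinates by normalized influence. These works concern reconstruction, explanation and testing. Proposition~\ref{prop:risk} is what converts a local description of $u$ into a smaller variance for $\phi(u)$.
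\end{remark}

\section{Discussion: Beyond Axis-Aligned Strata}

\textbf{The exponent for trees.}
The threshold for juntas is sharp. For tree ensembles, our results place the critical exponent of $\Lambda$ between $1/3$ and $1$, and we do not know its value.

\textbf{Other surrogate classes.}
Our strata fix individual memberships. Strata that fix linear statistics of the coalition might give similar guarantees for oblique trees, or for neural networks with a narrow first layer. This would require an analogue of Lemma~\ref{lem:round} for non-product laws.

\textbf{Moderate dimensions.}
The guarantees concern the Euclidean risk of the whole vector and carry an additive error $C\epsilon n/m$. With the present constants they become informative only for very large $n$, and we report no experiments. They establish what is statistically possible. A version tuned for moderate $n$ remains to be developed.

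\clearpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs of the Upper Bounds}

\subsection{Bounds for the Weights and the Calibration}

\begin{lemma}[Weights]\label{lem:weights}
We have $a_s\le C\epsilon^{-2}$, $b_s\le C\epsilon^{-1}$, $\E_Pb_s\le C$, and $\sum_S\|\rho^{\rest}(S)\|_2\le C\epsilon\sqrt n$. In particular, $F\le C\epsilon^{-2}$ and $\sum_S\|\rho(S)\|_2\le C\sqrt n$.
\end{lemma}

\begin{proof}
The vector $\Pi\rho(S)$ is zero for $s\in\{0,n\}$. Otherwise it equals $P(S)\bar a_s\Pi x$, where $\bar a_s=(\alpha_{s-1}+\alpha_s)/P(S)$ and $\|\Pi x\|_2^2=s(n-s)/n$. For a beta law with parameters $\beta_1,\beta_2\ge1$,
\[
\bar a_s=\frac{(n+\beta_1+\beta_2-1)(n+\beta_1+\beta_2-2)}{(s+\beta_1-1)(n-s+\beta_2-1)}\le\frac{Cn^2}{s(n-s)},
\]
and $P(|S|=s)\le C/n$ because the density of $\mu$ is bounded. For a point mass, $\bar a_s$ is a constant. The bounds on $a_s$ and $b_s$ follow.

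The sum $\sum_{|S|=s}\|\Pi\rho(S)\|_2$ is at most $C\min(s,n-s)^{-1/2}$ in the beta case, and at most $CP(|S|=s)\min(s,n-s)^{1/2}$ for a point mass. In both cases its total is at most $C\sqrt n$ over all sizes and at most $C\epsilon\sqrt n$ over noncentral sizes. Its total over central sizes equals $\sqrt n\,\E_Pb_s$.

It remains to bound the component along $\one$. Put $\omega_s=n\binom{n-1}s\alpha_s$ and $\omega_{-1}=\omega_n=0$. Then
\[
\sum_S\|(I-\Pi)\rho(S)\|_2=n^{-1/2}\sum_{s=0}^n|\omega_{s-1}-\omega_s| .
\]
The sequence $\omega_s/n$ is a binomial or beta-binomial mass function. It is log-concave for our parameters, and its maximum is at most $Cn^{-1/2}$. The last display is therefore at most $C\le C\epsilon\sqrt n$.
\end{proof}

For a calibrated stratum $\cC$, define
\[
e_s^2=\E_\cC\{(u-\hat u_s)^2\mid s\},
\qquad
\Delta_s=|\hat u_s-\E_\cC(u\mid s)|+|\hat v_s-\E_\cC(u^2\mid s)| .
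\]

\begin{lemma}[Calibration]\label{lem:calib}
For every fixed $\cC$, averaging over the calibration gives $\E\,\E_\cC\Delta_s\le C\epsilon^4$. Moreover,
\begin{equation}\label{eq:calib}
|\hat\sigma_s-\sigma_s|+\Bigl|\frac{e_s^2}{\hat\sigma_s}-\sigma_s\Bigr|\le C\Bigl(\epsilon+\frac{\Delta_s}\epsilon\Bigr),
\qquad
\frac{e_s^2}{\hat\sigma_s^2}\le1+\frac{4\Delta_s}{\epsilon^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_s=P_\cC(|S|=s)$, and let $M_s\sim\mathrm{Bin}(M,\pi_s)$ count the draws of size $s$. We have $\E(\Delta_s\mid M_s)\le3(1+M_s)^{-1/2}$ and $\E(1+M_s)^{-1}\le(M\pi_s)^{-1}$. Hence $\E\,\E_\cC\Delta_s\le3M^{-1/2}\sum_s\sqrt{\pi_s}$. The size has variance at most $n/4$. Cauchy--Schwarz with weights $1+(s-\E_\cC|S|)^2/n$ therefore gives $\sum_s\sqrt{\pi_s}\le Cn^{1/4}$, which proves the first claim.

Since $|u|\le1$, we have $|\hat\sigma_s^2-\epsilon^2-\sigma_s^2|\le2\Delta_s$ and $0\le e_s^2-\sigma_s^2\le2\Delta_s$. Together with $\hat\sigma_s\ge\epsilon$, these give $|\hat\sigma_s-\sigma_s|\le\epsilon+\Delta_s/\epsilon$ and
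\[
-\epsilon^2-4\Delta_s\le e_s^2-\hat\sigma_s^2\le4\Delta_s .
\]
Dividing the last display by $\hat\sigma_s$ and by $\hat\sigma_s^2$ yields~\eqref{eq:calib}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:risk}}

\begin{proof}
We check the budget and then bound the variance between and within strata.

\paragraph{Step 1: Count the evaluations.}
Since $m\ge n$, we have $\epsilon^{-5}\le J\le2m/(\epsilon^5n)$. Each run of Stage~1 costs at most $C\epsilon^6n+M\le C\epsilon^6n$. Thus $m_1\ge(1-C\epsilon)m$. By Lemma~\ref{lem:weights}, $\hat\phi^{\rest}$ is unbiased for the second term of~\eqref{eq:rep}, with MSE at most $(C\epsilon\sqrt n)^2/(\epsilon m)\le C\epsilon n/m$.

\paragraph{Step 2: Bound the variance between strata.}
Put $v(S)=a_su(S)$ and $\theta(\cC)=\E_\cC[vz_\cC]$. A subscript $B$ on a vector sets its coordinates outside $B$ to zero. Given the history up to the choice of $B_t$, the mean of $\theta(\cC_t)$ is $\theta(\cC_{t-1})-\theta(\cC_{t-1})_{B_t}$. Consequently,
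\[
W=\sum_{t=1}^T\theta(\cC_{t-1})_{B_t}+\theta(\cC_T)
\qquad\text{satisfies}\qquad
\E W=\E_P[v(x-p\one)] .
\]
The variables $x_i-p$ of the free players are centered and orthogonal, with variance at most $1/4$. For every set $B$ of free players, Bessel's inequality gives
\[
\|\theta(\cC)_B\|_2^2\le\tfrac14\Var_\cC\{\E_\cC(v\mid x_B)\}.
\]
For $\cC=\cC_{t-1}$ and $B=B_t$, the variance on the right is the conditional variance of the $t$-th increment of the martingale $\E_{\cC_t}v$. The summands of $W$ have disjoint supports, so
\[
\E\|W\|_2^2\le\frac14\sum_{t=1}^T\E(\E_{\cC_t}v-\E_{\cC_{t-1}}v)^2+\frac14\E\Var_{\cC_T}(v)\le\frac14\E_Pv^2\le C\epsilon^{-4}.
\]
Given the run of the growth procedure, $\hat\theta_j$ is unbiased for $\sum_t\theta(\cC_{t-1})_{B_t}$. Its conditional MSE is at most $\|v\|_\infty^2\sum_t|B_t|/K_t\le C\epsilon^{-4}$. The runs are independent. Hence
\[
\bar\theta=\frac1J\sum_{j=1}^J\{\hat\theta_j+\theta(\cC^j)\}
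\]
is unbiased for $\E_P[v(x-p\one)]$, with MSE at most $C\epsilon^{-4}/J\le C\epsilon n/m$.

\paragraph{Step 3: Bound the variance within strata.}
Condition on Stage~1. One Stage-2 draw contributes
\[
Z=\hat N\,\frac{a_s\{u(S)-\hat u_{j,s}\}}{b_s\hat\sigma_{j,s}}\,z_j(S),
\]
whose mean is $J^{-1}\sum_j\E_{\cC^j}[a_s(u-\hat u_{j,s})z_j]$. The conditional mean of $\hat\phi-\hat\phi^{\rest}$ is therefore $\Pi\bar\theta$, and $\hat\phi$ is unbiased by~\eqref{eq:rep}.

Let $p_j$ be the parameter of $\cC^j$. We have $\|z_j\|_2^2\le s(n-s)/n+(s-np_j)^2/n$ and $a_s^2s(n-s)/n=nb_s^2$. On central sizes $a_s/b_s\le C/\epsilon$, so $a_s^2/(b_s\hat\sigma_{j,s})\le C\epsilon^{-4}$. With $\tilde N_j=\E_{\cC^j}[b_se_{j,s}^2/\hat\sigma_{j,s}]$, this gives
\[
\E(\|Z\|_2^2\mid\text{Stage 1})\le\frac{\hat N}J\sum_{j=1}^J\Bigl\{n\tilde N_j+C\epsilon^{-4}\,\E_{\cC^j}\frac{(s-np_j)^2}n\Bigr\}.
\]
Write $\bar N=\E N(\cC_T)$. Because $\cC_T$ is representative, $\bar N\le\E_Pb_s\le C$ and $\E\,\E_{\cC^j}(s-np_j)^2\le n/4$. Lemmas~\ref{lem:weights} and~\ref{lem:calib} show that $\E\hat N_j$ and $\E\tilde N_j$ are at most $\bar N+C\epsilon$. Also $\hat N_j\le C/\epsilon$, and different runs are independent. Therefore
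\[
\E\|Z\|_2^2\le n\Bigl\{(\bar N+C\epsilon)^2+\frac{C}{\epsilon J}\Bigr\}+C\epsilon^{-5}\le n\bar N^2+C\epsilon n .
\]

\paragraph{Step 4: Combine the bounds.}
The three errors are uncorrelated, and $\Pi$ is a contraction. Hence
\[
\MSE(u)\le\frac{n\bar N^2+C\epsilon n}{m_1}+\frac{C\epsilon n}m .
\]
The claim follows from $m_1\ge(1-C\epsilon)m$ and $\bar N\le C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}

\begin{proof}
Write $g=u-h$, and let $P_s$ and $q_s$ be the probabilities of size $s$ under $P$ and $q$. Under both laws, $S$ is uniform given its size.

For part (a), fix a central size. The unit vector $y=\Pi x/\|\Pi x\|_2$ satisfies $\E(yy^\top\mid s)=\Pi/(n-1)$ by symmetry. Cauchy--Schwarz then gives $\|\E(yg\mid s)\|_2^2\le\E(g^2\mid s)/(n-1)$. Moreover, $\Pi\rho(S)/q(S)=\sqrt n\,b_s(P_s/q_s)\,y$. Projecting by $\Pi$ and keeping only the variance within central sizes, we obtain
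\[
V(u;q,h)\ge n\Bigl(1-\frac1{n-1}\Bigr)\sum_s\frac{P_s^2b_s^2\,\E(g^2\mid s)}{q_s}\ge(n-2)N_h^2 .
\]
The last step is Cauchy--Schwarz with $\sum_sq_s=1$.

For part (b), fix $\cC=\cC_{t-1}$ and $B=B_t$. Jensen's inequality and the law of total variance give
\[
\E_\cC\{\Var_\cC(u\mid s,x_B)^{1/2}\mid s\}\le\Var_\cC(u\mid s)^{1/2}.
\]
Multiply by $b_s$ and take expectations.

For part (c), put $\psi=(u-\hat u_s)/\hat\sigma_s$, so that $Ff=b_s\psi$. We have $|\E_\cC(\psi\mid s)|\le\Delta_s/\epsilon$ and $\E_\cC(\psi u\mid s)=e_s^2/\hat\sigma_s+\hat u_s\E_\cC(\psi\mid s)$. By~\eqref{eq:calib}, Cauchy--Schwarz and $|g|\le2$,
\[
\sigma_s\le\E_\cC(\psi u\mid s)+C\Bigl(\epsilon+\frac{\Delta_s}\epsilon\Bigr),
\qquad
\E_\cC(\psi g\mid s)\le\E_\cC(g^2\mid s)^{1/2}+\frac{4\Delta_s}{\epsilon^2}.
\]
Now use $\E_\cC(fu)=\E_\cC(fg)+\Cov_\cC(f,h)+\E_\cC f\,\E_\cC h$ and $|h|\le1$ to get
\[
N(\cC)\le\E_\cC\bigl[b_s\E_\cC(g^2\mid s)^{1/2}\bigr]+F\Cov_\cC(f,h)+C\,\E_\cC\Bigl[b_s\Bigl(\epsilon+\frac{\Delta_s}{\epsilon^2}\Bigr)\Bigr].
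\]
Average over $\cC$ and the calibration. Since $\cC$ is representative, Jensen's inequality conditional on $s$ bounds the first term by $N_h$. The last term is at most $C\epsilon$ by Lemmas~\ref{lem:weights} and~\ref{lem:calib}.
\end{proof}

We will use part (a) in the following form. If $0\le\bar N\le C$ and $\bar N\le N_h+\tau$ with $\tau\ge0$, then $\bar N^2\le N_h^2+2\bar N\tau$. Hence
\begin{equation}\label{eq:convert}
n\bar N^2\le V(u;q,h)+C(1+n\tau)\qquad\text{for every }q\in\cQ .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
All sums run over free players. Define
\[
\bar f(y)=\E\{f(Y')\mid Y=y\},
\qquad
G_i(y)=D\,\E\{f(Y')\eta_i\mid Y=y\}.
\]
Let $\partial_i$ denote the difference between setting coordinate $i$ to one and setting it to zero. The coordinates of $Y'$ are independent given $Y$, so
\[
G_i(y)=p(1-p)\,\E\{\partial_if(Y')\mid Y=y\},
\qquad
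\partial_i\bar f(y)=(1-1/D)\,\E\{\partial_if(Y')\mid Y=y\}.
\]
In particular $|G_i|\le1/2$. If $Y^{(i)}$ is $Y$ with coordinate $i$ redrawn, then
\begin{equation}\label{eq:infl}
\E|\bar f(Y)-\bar f(Y^{(i)})|=2p(1-p)\,\E|\partial_i\bar f(Y)|\le2\,\E|G_i(Y)| .
\end{equation}

\paragraph{Step 1: Replace $f$ by $\bar f$.}
The pair $(Y,Y')$ is exchangeable, so $\Cov_\cC(f-\bar f,h)=\E[f(Y)\{h(Y)-h(Y')\}]$. The output of a tree can change only if a player that it reads on $Y$ is selected, and then it changes by at most two. Hence $\Cov_\cC(f-\bar f,h)\le2R(\cC)/D$.

\paragraph{Step 2: Bound the covariance by influences.}
We repeat the hybrid argument of~\cite{OSSS}. Let $Z\sim P_\cC$ be independent of $Y$. Let $i_1,\dots,i_\tau$ be the free players that $h_l$ reads on $Y$, in order. Let $Y^j$ be $Y$ with coordinates $i_1,\dots,i_j$ replaced by those of $Z$.

The first $j-1$ answers determine whether $j\le\tau$ and, if so, determine $i_j$. Given these answers, $Y^{j-1}$ has law $P_\cC$, and $Y^j$ is obtained from it by redrawing coordinate $i_j$. Given all the answers, $Y^\tau$ has law $P_\cC$, so it is independent of $h_l(Y)$. Telescoping and using~\eqref{eq:infl},
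\[
\Cov_\cC(\bar f,h_l)=\E[h_l(Y)\{\bar f(Y)-\bar f(Y^\tau)\}]\le2\sum_iP_\cC(h_l\text{ reads }i)\,\E|G_i(Y)| .
\]
The same bound holds for $-h_l$. Summing over the trees and adding Step~1 gives
\begin{equation}\label{eq:osss}
\Cov_\cC(f,h)\le2\sum_ir_i(\cC)\bigl\{\E|G_i(Y)|+1/D\bigr\}.
\end{equation}

\paragraph{Step 3: Bound the selection probabilities.}
Fix $Y$ and $\lambda$. The $\eta_i$ are independent and centered, with variance at most $1/(4D)$. Bessel's inequality gives $\sum_iG_i^2\le D/4$. Each summand of $\hat G_i$ is bounded by $D$ and has variance at most $D/4$. Since $\lambda\ge1/D$, we have $K\ge64D\lambda^{-2}\log n$. Bernstein's inequality then gives
\[
\Pr(|\hat G_i-G_i|>\lambda/4)\le2\exp\{-K\lambda^2/(16D)\}\le2n^{-4}.
\]
Suppose that all these errors are at most $\lambda/4$. Every player with $|G_i|\ge\lambda$ then has $|\hat G_i|\ge3\lambda/4$. Every player with $|\hat G_i|\ge3\lambda/4$ has $|G_i|\ge\lambda/2$, and there are at most $D/\lambda^2$ such players. Thus $B$ contains every player with $|G_i|\ge\lambda$. Averaging over $Y$ and $\lambda$,
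\[
\Pr(i\in B)\ge\Pr\{\lambda\le|G_i(Y)|\}-2n^{-3}\ge\E|G_i(Y)|-2/D .
\]
Substituting this into~\eqref{eq:osss} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forest}}

\begin{proof}
We verify admissibility and then sum Lemma~\ref{lem:round} over the rounds.

\paragraph{Step 1: Verify admissibility.}
Under~\eqref{eq:cap},
\[
\sum_tK_t\le512D^3\log^2n+D\le C\epsilon^6n,
\qquad
\sum_t\frac{|B_t|}{K_t}\le\sum_t\frac{1}{64D\lambda_t\log n}\le\frac18 .
\]
The procedure evaluates $u$ at most $DM+\sum_tK_t$ times. Since $n\ge\epsilon^{-72}$, we have $DM\le C\epsilon^{-6}n^{5/6}\le C\epsilon^6n$. The procedure is therefore admissible, and it runs in polynomial time.

\paragraph{Step 2: Sum the progress.}
Fix $h\in\cF_\Lambda$. First suppose that the thresholds are independent and are not conditioned on~\eqref{eq:cap}. For a player that remains free, $r_i(\cC_t)$ has conditional mean $r_i(\cC_{t-1})$. Hence
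\[
\E R(\cC_t)=\E R(\cC_{t-1})-\E\sum_{i\in B_t}r_i(\cC_{t-1}),
\qquad
\E R(\cC_0)=\sum_l|w_l|d_l\le\Lambda .
\]
Let $f_t$ be the standardized residual of round $t$. Since $R\ge0$, Lemma~\ref{lem:round} gives
\[
\sum_{t=1}^D\E\Cov_{\cC_{t-1}}(f_t,h)\le2\Lambda+6\Lambda .
\]
By Lemma~\ref{lem:cert}(b) and (c),
\[
\E N(\cC_D)\le\frac1D\sum_{t=1}^D\E N(\cC_{t-1})\le N_h+\frac{8F\Lambda}D+C\epsilon\le N_h+C\epsilon,
\]
where we used $F\le C\epsilon^{-2}$ and $\Lambda/D\le2\epsilon^3$.

\paragraph{Step 3: Restore the conditioning.}
The variables $(D\lambda_t)^{-1}$ are independent and lie in $[0,1]$. Their sum has mean $1+\log D\le\log n$. By Chernoff's bound, \eqref{eq:cap} fails with probability at most $\exp\{(e-1)\log n-8\log n\}\le n^{-6}$. Since $N\le C/\epsilon$, conditioning on~\eqref{eq:cap} changes $\E N(\cC_D)$ by at most $Cn^{-6}/\epsilon\le C\epsilon$.

Proposition~\ref{prop:risk} and~\eqref{eq:convert} now give $m\MSE(u)\le V(u;q,h)+C\epsilon n$. The estimator does not depend on $q$ or $h$, so we may take the infimum over both.
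\end{proof}

\subsection{Proof of Theorem~\ref{thm:junta}}

\begin{proof}
The pilot uses at most $L\lceil\epsilon^{-12}n^2\rceil(M+n+1)\le C\epsilon^{-6}n^4\le C\epsilon m$ evaluations. Its output has at most $L$ players, so the one-round growth procedure is admissible.

Fix $h\in\cJ_k$, and let $U$ be a set of at most $k$ players that determines $h$. On any stratum, reveal $x_1,\dots,x_n$ in order. The martingale increments of $h$ vanish outside $U$. Orthogonality of the increments and Cauchy--Schwarz give $\Cov_\cC(f,h)\le(\sum_{i\in U}\nu_i)^{1/2}$.

Let $A_0\subseteq\dots\subseteq A_L$ be the sets formed by the pilot. For fixed $A$, write $\bar N(A)=\E N(\cC(A))$, and put $\tau_t=\sum_{i\in U}\bar\nu_i(A_t)$. Freezing $A_t$ and then $A_L\setminus A_t$ is a growth procedure. For every outcome of the pilot, Lemma~\ref{lem:cert}(b), (c) and Jensen's inequality therefore give
\begin{equation}\label{eq:junta}
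\bar N(A_L)\le\frac1L\sum_{t=0}^{L-1}\bar N(A_t)\le N_h+F\Bigl(\frac1L\sum_{t=0}^{L-1}\tau_t\Bigr)^{1/2}+C\epsilon .
\end{equation}

Each single estimate of $\nu_i$ is bounded by two. The averaged vector thus has expected $\ell_1$ error at most $2\epsilon^6$, and passing to a nearest subprobability vector at most doubles this error. Given $A_t$, the next step therefore adds a new member of $U$ with probability at least $\tau_t-4\epsilon^6$. This can happen at most $k$ times, so
\[
\frac1L\sum_{t=0}^{L-1}\E\tau_t\le\frac kL+4\epsilon^6\le5\epsilon^6 .
\]
The middle term on the right of~\eqref{eq:junta} is nonnegative and has mean at most $CF\epsilon^3\le C\epsilon$. Apply Proposition~\ref{prop:risk} conditionally on the pilot, with the remaining budget of at least $(1-C\epsilon)m$. Then use~\eqref{eq:convert} and average over the pilot. This gives $m\MSE(u)\le V(u;q,h)+C\epsilon n$ for all $q\in\cQ$ and $h\in\cJ_k$. The estimator is unbiased given the pilot, and hence unbiased.
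\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We hide a small additive signal beneath a random junta and bound the Bayes risk by the van Trees argument~\cite{GL95}. Steps 1--4 prove part (a), and Step 5 proves part (b). Since $|\phi_i(u)|\le2$, we may assume that the estimate lies in $[-2,2]^n$.

\paragraph{Step 1: Construct the prior.}
Let $U$ be a uniformly random set of $k$ players, and let $I=[n]\setminus U$. Two coalitions lie in the same \emph{cell} if they have the same intersection with $U$. Call a random variable \emph{standard} if it has density $\cos^2(\pi t/2)$ on $[-1,1]$. This density is continuously differentiable on the real line, and its Fisher information for location is $\pi^2$.

Draw the following independently: a standard $\xi_A$ for each $A\subseteq U$; a standard $\zeta_S$ for each $S$ with $n/8\le s\le7n/8$; and, for each $i\in I$, a variable $\beta_i$ equal to $\delta/(2\sqrt n)$ times a standard variable. Set $\zeta_S=0$ for the other coalitions. With $\chi_s=(1-4|s/n-1/2|)_+$, define
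\[
g_\beta(S)=\frac\delta2\,\chi_s\sin\Bigl(\frac2\delta\sum_{i\in I}\beta_ix_i\Bigr),
\qquad
u(S)=\frac12\xi_{S\cap U}+g_\beta(S)+\frac\delta2\zeta_S .
\]
Then $\|u\|_\infty\le1$, and $u$ is uniformly within $\delta$ of the $k$-junta $\xi_{S\cap U}/2$. Hence $V^*(u;\cJ_k)\le C\delta^2n$. Call $S$ \emph{active} if $n/4<s<3n/4$. The signal $g_\beta$ vanishes on all other coalitions.

The junta contributes nothing to the players in $I$. For $0<s<n$ we have $\|\rho(S)\|_2^2=n\{s(n-s)\}^{-1}\binom ns^{-2}$. Writing $\Psi(\beta)=\phi_I(g_\beta)$, we obtain
\begin{equation}\label{eq:noise}
\E\|\phi_I(u)-\Psi(\beta)\|_2^2\le\sum_{n/8\le|S|\le7n/8}\|\rho(S)\|_2^2\le Ce^{-n/4}.
\end{equation}

\paragraph{Step 2: Exclude informative collisions.}
Consider two distinct evaluated coalitions in the same cell, at least one of them active. For a diffuse design, call every such pair \emph{bad}. For a nonadaptive design, call the pair bad if its Hamming distance exceeds $\delta^2n$.

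In the nonadaptive case, two coalitions at such a distance agree on $U$ with probability at most $e^{-\delta^2k}$. A bad pair thus occurs with probability at most $m^2e^{-\delta^2k}$.

In the diffuse case, call $A\subseteq U$ balanced if $k/8\le|A|\le7k/8$. By Hoeffding's inequality for sampling without replacement, a uniform coalition of an active size has an unbalanced intersection with $U$ with probability at most $2e^{-k/32}$. A uniform coalition of any size has a given balanced intersection $A$ with probability at most $2^{-k/8}$. Indeed, it must contain $A$, which gives the bound for $s\le n/2$, and avoid $U\setminus A$, which gives it for $s\ge n/2$. Given the past, a diffuse draw multiplies these bounds by at most $\kappa(n+1)$. The same bounds apply to its complement, which lies in a different cell. A bad pair requires either an active coalition in an unbalanced cell or a return to a balanced cell from an earlier step. Its probability is therefore at most $C\kappa nm^2e^{-k/32}$.

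Modify the estimator so that it stops and outputs zero just before it would complete a bad pair. This increases its Bayes risk by at most $4n$ times the probability of a bad pair. If the constant in $\delta^2k\ge C\log(\kappa m)$ is large enough, both this increase and~\eqref{eq:noise} are arbitrarily small multiples of $n/m$. It is thus enough to show that the modified estimator satisfies $\E\|\hat\phi_I-\Psi(\beta)\|_2^2\ge cn/m$. From now on we condition on $U$ and on the internal randomness of the estimator.

\paragraph{Step 3: Bound the Fisher information.}
We give the estimator the following observations, which determine all the utility values it requests. For the first evaluated coalition $S_0$ in a cell, reveal $\xi_{S_0\cap U}/2+g_\beta(S_0)$ and, separately, $\zeta_{S_0}$. For each later new coalition $S$ in that cell, reveal
\begin{equation}\label{eq:later}
\frac\delta2\zeta_S+g_\beta(S)-g_\beta(S_0).
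\end{equation}
If $S$ carries no noise variable, then $S$ is inactive. In that case $S_0$ is inactive too, since otherwise their distance would exceed $n/8>\delta^2n$ and the pair would be bad. The quantity~\eqref{eq:later} is then zero. Every nontrivial observation is therefore a fresh scaled standard variable, shifted by a known smooth function of $\beta$.

We have $\nabla g_\beta(S)=\chi_s\cos(2\beta^\top x_I/\delta)\,x_I$, so $\|\nabla g_\beta(S)\|_2^2\le n$. The first observation in a cell thus contributes at most $Cn$ to the trace of the Fisher information.

For a diffuse design, the shift in~\eqref{eq:later} is always zero. For a nonadaptive design, it is zero unless the distance $d$ between $S$ and $S_0$ is at most $\delta^2n$. Writing $x^0$ for the indicator vector of $S_0$,
\[
\|\nabla g_\beta(S)-\nabla g_\beta(S_0)\|_2\le\sqrt d+\frac{4d}{\sqrt n}+\frac{2\sqrt n}\delta\,|\beta^\top(x-x^0)_I| .
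\]
Here $S$ and $S_0$ do not depend on $\beta$, so the right side has second moment at most $Cd\le C\delta^2n$. The noise in~\eqref{eq:later} has scale $\delta/2$. This observation therefore also contributes at most $Cn$ on average.

Let $\ell$ be the gradient in $\beta$ of the logarithm of the joint density of $\beta$ and the observations. It is the sum of the prior score and the scores of the successive observations. Given $\beta$, the latter are martingale differences. Hence
\[
\E\|\ell\|_2^2\le Cn^2/\delta^2+Cmn\le Cmn .
\]

\paragraph{Step 4: Integrate by parts.}
The joint density is continuously differentiable in $\beta$ and vanishes on the boundary of the support of the prior. Its gradient vanishes wherever the density does. Integration by parts gives
\[
\E\bigl[\{\hat\phi_I-\Psi(\beta)\}^\top\ell\bigr]
=\sum_{i\in I}\E\frac{\partial\Psi_i}{\partial\beta_i}
=\sum_{i\in I}\sum_{S\ni i}\rho_i(S)\,\chi_s\,\E\cos(2\beta^\top x_I/\delta).
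\]
Since $\E(\beta^\top x_I)^2\le\delta^2/4$, each expected cosine is at least $1/2$. For each size $s\ge1$, the coefficients $\rho_i(S)$ with $S\ni i$ are positive and sum to $1/n$. The right side is thus at least $|I|\sum_s\chi_s/(2n)\ge cn$. By Cauchy--Schwarz,
\[
\E\|\hat\phi_I-\Psi(\beta)\|_2^2\ge\frac{cn^2}{mn}=\frac{cn}m .
\]
The Bayes risk of the original estimator is therefore at least $cn/m$. Some utility in the support of the prior has at least this risk, which proves part (a).

\paragraph{Step 5: Treat arbitrary designs.}
Adding null players does not change Shapley values. An estimator for $n$-player games thus yields one for $k$-player games, and it suffices to take $n=k$. Use the prior of Step~1 with $I=[n]$, $\delta=1/4$, and no junta term. No stopping rule is needed. Each new evaluation either returns zero or returns $g_\beta(S)+\zeta_S/8$ with a fresh standard variable. It contributes at most $Cn$ to the trace of the Fisher information, however $S$ was chosen. Since $m\ge n$, we again have $\E\|\ell\|_2^2\le Cmn$, and Step~4 applies. The error~\eqref{eq:noise} is negligible because $m\le e^{n/C}$. This gives $m\MSE(u)\ge ck$ for some $u\in\cJ_k$.
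\end{proof}

\end{document}
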